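# Decoding Cost of Block-Sparse Spectrum Sensing With Gaussian Measurements: Multiscale Lower Bounds and a Screening Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sampling-controlled block orthogonal matching pursuit speeds up spectrum sensing by lowering the number $M$ of Gaussian measurements. This paper asks how fast any decoder can be when it pays for each matrix entry that it reads. The spectrum has length $N$ and contains $k$ active blocks of length $d$ and comparable energy, and the noise is Gaussian. We assume that $k\ge\ln^2N$, that the spectrum is polynomially sparse, and that $M$ is at least the usual sample size times $\ln 2d$. We determine the order of the optimal cost as a function of $d$, $M$, the noise level and the detection probability, whenever the signal-to-noise ratio is bounded or $M\ge kd^{1+\alpha}$ for a fixed $\alpha>0$. Otherwise the bounds differ by a factor $O(\ln\ln d)$. The cost is a sum over the scales on which energy can be spread inside a block. For example, at bounded signal-to-noise ratio and with sufficient oversampling, miss probability $e^{-L}$ has cost proportional to $L\ln(2+d/L)$.

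## I. Introduction

A secondary user in a cognitive radio network must locate the occupied bands before it transmits. Compressive spectrum sensing (CSS) does this from few measurements. Block orthogonal matching pursuit (BOMP) [2] exploits the fact that occupied frequencies come in blocks.

Lu, Xu, Wang and Tian [1] reduce the running time of BOMP by controlling the number $M$ of measurements. Their schemes, called SC-BOMP, choose $M$ from a recovery bound and then run BOMP. The first iteration already reads all $MN$ matrix entries, and the least-squares step requires $M\ge kd$. Sampling control therefore cannot bring the cost below $Nkd$. This paper studies how much further the cost can fall when the decoder may also change.

### A. Related Works

The bounds in [1], [3]–[5] concern the number of measurements rather than the least decoding cost. Fast decoders such as [6] use specially designed matrices.

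The closest algorithmic work is online OMP [7], which allocates samples adaptively to candidate columns in scalar sparse regression. Distilled sensing [8] and sequential testing [9] discard null coordinates early, and [9] gives lower bounds. Their models have independent data streams, whereas here all columns are coupled through the measurement vector.

Two further ideas in our algorithm are borrowed. Sampling geometrically fewer items with geometrically more effort is Levin's work investment strategy [10], and a related bandit test appears in [11]. Examining only samples with extreme responses is selective genotyping [12]. We know of no published lower bound that captures the dependence on block length found here.

### B. Our Contributions

The following results hold under assumptions (2) below.

1. A lower bound for noisy sensing shows that the costs of the different scales inside a block add up. It covers both a prescribed detection probability and exact support recovery.
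2. A second lower bound shows that a factor $\ln 2d$ remains without noise, even for decoders with unlimited computation.
3. A multiscale screening pursuit attains these bounds up to constants if the signal-to-noise ratio (SNR) is bounded or $M\ge kd^{1+\alpha}$. It is always within a factor $O(\ln\ln 16d)$ of them.

Section II gives the model and tools. Section III states the lower bounds, and Section IV presents the algorithm. Section V compares them, and Section VI concludes. The main proofs are in the appendices.

## II. Preliminaries

### A. Notations

Rows, columns and blocks are indexed by $i$, $j$ and $b$. The $b$-th blocks of $\mathbf x$ and $\mathbf D$ are $\mathbf x[b]$ and $\mathbf D[b]$. The $\mathcal N(0,v)$ density is $\phi_v$.

Fix $\alpha\in(0,1)$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend at most on $\alpha$. Throughout, $N$ is sufficiently large in terms of $\alpha$.

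### B. System Model

After multiplying the model of [1] by $\sqrt M$, and taking the noise to be Gaussian, we have

$$\mathbf y=\mathbf D\mathbf x+\mathbf n,\qquad D_{ij}\ \text{i.i.d. }\mathcal N(0,1),\qquad \mathbf n\sim\mathcal N(0,\sigma^2\mathbf I).\tag{1}$$

Here $\mathbf D$ is $M\times N$, $N=Rd$, $\sigma\ge0$, and $\mathbf n$ is independent of $\mathbf D$. A signal is *admissible* if its block support $\Omega$ has size $k$ and $1\le\|\mathbf x[b]\|_2\le2$ for $b\in\Omega$. The SNR is thus of order $k/\sigma^2$.

With $K=k+\sigma^2$ and a sufficiently large constant $C_0$, we assume

$$k\ge\ln^2N,\qquad Kd^2\le N^{1-\alpha},\qquad C_0K(d\ln 2d+\ln N)\le M\le N.\tag{2}$$

### C. Useful Definitions and Lemmas

**Definition 1.** A *decoder with budget $Q$* knows the parameters and $\mathbf y$. It reads at most $Q$ entries of $\mathbf D$, adaptively and possibly at random, and outputs a set $\hat S$ of at most $k$ blocks. Its detection probability is $P_d=\mathbb E|\hat S\cap\Omega|/k$.

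For an integer $1\le L\le\ln N$, let $Q_L$ be the least budget that achieves $P_d\ge1-e^{-L}$ for every admissible signal. Let $Q_{\rm ex}$ be the least budget that achieves $\mathrm P(\hat S=\Omega)\ge3/4$ for every admissible signal.

Reads made while preprocessing $\mathbf D$ count toward the budget. The lower bounds allow all other computation for free. The upper bound counts every operation, with unit-cost real arithmetic and random numbers.

**Definition 2.** The set of *scales* is $\mathcal S_L=\{L,2L,4L,\dots\}\cap[1,\max(d,L)]$. Put

$$a_s(v)=\frac1{\ln(e+M/(vs))},\qquad F(v,L)=vL\sum_{s\in\mathcal S_L}a_s(v),$$

with $F(0,L)=0$, and

$$W_L=N\,[\,F(k,1)+F(\sigma^2,L)\,].$$

The function $F$ increases with $v$. Since $a_s\le a_{ts}\le(1+\ln t)a_s$ for $t\ge1$,

$$F(2v,L)\lesssim F(v,L),\qquad F(v,1)\lesssim F(v,L)\le F(vL,1).\tag{3}$$

If $M\ge vd$, comparison with a harmonic sum gives $\sum_{s\in\mathcal S_L}a_s(v)\lesssim\ln\ln16d$.

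**Lemma 1.** Fix $\mathbf x$ and a deterministic reading rule. In row $i$, let

$$r_i=y_i-\sum_{j\text{ read}}x_jD_{ij},\qquad v_i=\|\mathbf x\|_2^2+\sigma^2-\sum_{j\text{ read}}x_j^2.$$

The observed data have density $\prod_{\rm read}\phi_1(D_{ij})\prod_i\phi_{v_i}(r_i)$, where $\phi_0$ is the Dirac mass. Given the past, a new entry with $x_j\neq0$ has law $\mathcal N(x_jr_i/v_i,\,1-x_j^2/v_i)$. Moreover, for $0\le u<v$ and $z=r/v$,

$$\frac{\phi_{v-u}(r-f)}{\phi_v(r)}=e^{fz-uz^2/2}\sqrt{\frac v{v-u}}\,\exp\Big(-\frac{(f-uz)^2}{2(v-u)}\Big).\tag{4}$$

*Proof.* For each possible sequence of positions, the event that the rule follows it depends only on $\mathbf y$ and the entries at those positions. Integrating out the other entries gives the density. The remaining statements follow by completing squares. ∎

The next lemma shows that the reads of one column can serve only a bounded number of scales in total.

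**Lemma 2.** Suppose $\sum_{i\le M}e^{cvz_i^2}\le CM$. Let $T$ be at most the sum of $z_i^2$ over some $n$ rows. Then $T\lesssim(n/v)\ln(eM/n)$. For $s$ ranging over any geometric progression of ratio 2,

$$\sum_s a_s(v)\,s\,\min(1,T/s)^2\lesssim n/v.\tag{5}$$

*Proof.* The first bound is Jensen's inequality. For (5), we may replace $T$ by $t=(n/v)\ln(eM/n)$. The terms with $s\le t$ sum to at most $2ta_t$. The others sum to at most $a_t\sum_{s>t}(1+\ln(s/t))t^2/s\lesssim ta_t$. Finally, with $\rho=M/n\ge1$,

$$ta_t=\frac nv\cdot\frac{\ln(e\rho)}{\ln(e+\rho/\ln(e\rho))}\lesssim\frac nv.\qquad∎$$

We also use three published facts.

**Fact 1** (Burkholder–Davis–Gundy). Let $B$ be a martingale started at zero, with conditionally Gaussian increments and total conditional variance $T$. Then $\mathbb E\max|B|^4\lesssim\mathbb ET^2$. If $T\le T_0$, then $\|\max|B|\|_{L^p}\lesssim\sqrt{pT_0}$ for $p\ge2$.

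**Fact 2** ([13], with Gaussian concentration). Let $\mathbf G$ be an $h\times n$ standard Gaussian matrix, and let $0<\mu_j\le\bar\mu$. With probability at least $1-e^{-t^2/2}$,

$$\min_{\|\mathbf w\|_2=1}\|\mathbf w^T\mathbf G\,\mathrm{diag}(\boldsymbol\mu)\|_2\ge\sqrt{2/\pi}\,\|\boldsymbol\mu\|_2-\bar\mu(\sqrt h+t).$$

**Fact 3** ([14]). Suppose a random vector has independent coordinates with densities at most $H$. Then its orthogonal projection onto any $h$-dimensional subspace has density at most $(CH)^h$ almost everywhere.

## III. Lower Bounds on the Decoding Cost

### A. Cost Due to Noise

**Theorem 1.** Suppose that (1) and (2) hold and $\sigma^2\ge\ln N$. Then

$$Q_L\gtrsim NF(\sigma^2,L),\qquad Q_{\rm ex}\gtrsim NF(\sigma^2,\lfloor\ln k\rfloor).$$

*Proof.* See Appendix A.

*Remark 1.* In the hard signals, each active block has $s$ entries equal to $\pm s^{-1/2}$, with $s$, the positions and the signs all random. Let $T$ be the information gathered about a column per unit of signal energy. If $T\ll s$, the unknown sign makes the useful information quadratic in $T/s$. If $T\gg s$, further reading is wasted, because the signal may avoid that column. These two effects produce the minimum in (5).

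### B. Cost Due to Interference Between Blocks

**Theorem 2.** Suppose that (1) and (2) hold, with any $\sigma\ge0$. Then

$$\min(Q_L,Q_{\rm ex})\gtrsim\frac{Nk\ln2d}{\ln(M/k)}.$$

*Proof.* See Appendix B.

*Remark 2.* Undetected blocks cannot simply be treated as noise. A decoder can cancel the blocks it has found, and when $\sigma=0$ each fully read row gives an exact equation. The proof accounts for both effects.

## IV. Multiscale Screening Pursuit

### A. One Screening Round

A round uses $m$ fresh rows, a variance parameter $v$ and a level $L$. Sort its rows by decreasing $|y_i|$. For a large constant $A$, define

$$n(t)=\Big\lceil\frac{Avt}{\ln(em/(Avt))}\Big\rceil,\qquad G_j(t)=\frac{\sum_{i\le n(t)}y_iD_{ij}}{(\sum_{i\le n(t)}y_i^2)^{1/2}},$$

with $0/0=0$. Let $\mathbf G_b(t)$ collect the $G_j(t)$ of block $b$. The sums are computed incrementally, and each sequence of tests stops at its first failure.

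**Algorithm 1** (test of block $b$).

1. If $L\ge d$, go to step 4.
2. For each $s\in\mathcal S_L$, select each column of the block independently with probability $p_s=\min(1,AL/s)$.
3. A selected column passes if $|G_j(ls)|\ge5\sqrt l$ for $l=1,\dots,\lceil\ln2d\rceil$. Reject $b$ if no column passes at any scale.
4. Accept $b$ if $\|\mathbf G_b(l(d+L))\|_2\ge10\sqrt{l(d+L)}$ for $l=1,\dots,\lceil\ln N/(d+L)\rceil$.

### B. The Full Pursuit

Let $M'=\min(M,\lceil KdN^{\alpha/2}\rceil)$ and $K_r=2^{-r}k+\sigma^2$. Let $r_0$ be the least $r\ge0$ with $2^{-r}k\le\max(\sigma^2,k/\ln N)$. Row counts are rounded down.

**Algorithm 2.**

1. Set $S=\emptyset$ and $\hat{\mathbf x}=0$. Reserve $m_0=M'/4$ rows $(\mathbf D^0,\mathbf y^0)$.
2. For $r=0,\dots,r_0-1$:
   - Take $2^{-r}M'/8$ fresh rows and replace their responses by $\mathbf y-\mathbf D\hat{\mathbf x}$.
   - Test every block outside $S$ with $v=K_r$ and level 1. Add the accepted blocks to $S$.
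   - Update $\hat{\mathbf x}_S\leftarrow\hat{\mathbf x}_S+m_0^{-1}(\mathbf D^0_S)^T(\mathbf y^0-\mathbf D^0\hat{\mathbf x})$.
3. Run one more round on the residuals of $M'/4$ fresh rows, with $v=K_{r_0}$ and level $L$. Output at most $k$ blocks of the resulting $S$, all of them if $|S|\le k$.

The algorithm aborts if it exceeds $CW_L$ operations.

**Theorem 3.** Under (1) and (2), Algorithm 2 uses $O(W_L)$ operations and achieves $P_d\ge1-e^{-L}$ for every admissible signal. It outputs $\Omega$ exactly with probability at least $1-ke^{-10L}-N^{-2}$.

*Proof.* See Appendix C.

## V. Comparison of Theoretical Results

**Corollary 1.** Under (1) and (2),

$$W_L/\ln\ln16d\ \lesssim\ Q_L\ \lesssim\ W_L.$$

If $\sigma^2\ge\alpha k$ or $M\ge kd^{1+\alpha}$, then $Q_L\asymp W_L$. The same statements hold for $Q_{\rm ex}$ with $L=\lfloor\ln k\rfloor$.

*Proof.* Theorem 3 gives the upper bounds. Theorem 1 supplies the second term of $W_L$ unless $\sigma^2<\ln N$. In that case $\sigma^2L\le k$, so the first term dominates by (3).

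If $\sigma^2\ge\alpha k$, the second term dominates by (3). If $M\ge kd^{1+\alpha}$, then $F(k,1)\asymp k\ln2d/\ln(M/k)$, and Theorem 2 supplies the first term. If $M<kd^{1+\alpha}$, Theorem 2 gives order $Nk$, while $F(k,1)\lesssim k\ln\ln16d$. ∎

Evaluating the sum gives the following orders, all under (2).

| Regime | Optimal cost |
|---|---|
| $\sigma=0$, $M\ge kd^{1+\alpha}$ | $Q_{\rm ex}\asymp Nk\ln2d/\ln(M/k)$ |
| $\sigma^2\ge\alpha k$, $M\ge K(d+L)^{1+\alpha}$ | $Q_L\asymp N\sigma^2L\ln(2+d/L)/\ln(M/\sigma^2)$ |
| $\sigma^2\ge\alpha k$, $d\ge\ln N$, $M\asymp Kd\ln d$ | $Q_1\asymp N\sigma^2\ln\ln d$ |
| $\sigma^2\ge\alpha k$, $d\asymp1$, $\ln k\asymp\ln N$, $M\asymp K\ln N$ | $Q_{\rm ex}\asymp MN$ |

*Remark 3.* For $\sigma^2\le k$ and a fixed detection probability, Algorithm 2 costs $O(Nk\ln\ln16d)$, whereas SC-BOMP costs at least $Nkd$. In the last regime of the table, by contrast, every decoder that recovers the support exactly must read a constant fraction of the matrix.

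## VI. Conclusion

Under (2), the cost of decoding Gaussian CSS measurements is governed by a sum over the possible spreads of energy within a block. The bounds match at bounded SNR, and at every SNR when $M\ge kd^{1+\alpha}$. A gap of $O(\ln\ln16d)$ remains otherwise. The constants have not been optimized, and no speed-up is claimed at the dimensions simulated in [1].

## Appendix A: Lemma 3 and Proof of Theorem 1

Let $\ln N\le v\le K$, and define a law $\pi$ on unit vectors $\boldsymbol\xi\in\mathbb R^d$ as follows.

- If $L\le d/2$, draw $s\in\mathcal S_L\cap[1,d/2]$ with probability proportional to $a_s(v)$. Otherwise put $s=1$.
- Choose a uniform set $J$ of $s$ coordinates and give them independent uniform values $\pm s^{-1/2}$.

Consider a problem with between $R/2$ and $R$ blocks. Under $\mathrm P_0$, the vector $\mathbf y\sim\mathcal N(0,v\mathbf I)$ is independent of $\mathbf D$. Under $\mathrm P_{b,\xi}$, it equals $\mathbf D[b]\boldsymbol\xi$ plus noise of variance $v-1$.

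**Lemma 3.** Let a decoder have budget $Q\le c_*NF(v,L)$, where $c_*$ is a small constant. Let $E_b$ be events determined by its run, whose $\mathrm P_0$-probabilities average at least $3/4$ over $b$. Then the average of $\mathrm P_{b,\xi}(E_b)$ over uniform $b$ and $\boldsymbol\xi\sim\pi$ exceeds $e^{-L}$.

*Proof.* Put $z_i=y_i/v$. For a column $j$ of block $b$, let $n_j$ be its number of reads. Let $T_j=\sum z_i^2$ and $B_j=\sum z_iD_{ij}$, summed over those reads.

*Step 1: removing the coupling within rows.* Let $\mathrm P'$ be the law under which, given $\mathbf y$, the entries of block $b$ are independent $\mathcal N(z_i\xi_j,1)$ and everything else is as under $\mathrm P_0$. In row $i$, put $u_i=\sum_{\rm read}\xi_j^2\le1$ and $S_i=\sum_{\rm read}\xi_j(D_{ij}-z_i\xi_j)$. Let $U=\sum_iu_i$. By (4),

$$\ln\frac{d\mathrm P_{b,\xi}}{d\mathrm P'}\ge\frac U{2v}-\frac{\sum_iS_i^2}{2(v-1)}.$$

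We use the method of mixtures [15]. Averaging the $\mathrm P'$-martingale $\exp\sum_i(\eta_iS_i-\eta_i^2u_i/2)$ over independent $\eta_i\sim\mathcal N(0,\theta)$ gives

$$\mathbb E'\prod_i(1+\theta u_i)^{-1/2}\exp\frac{\theta S_i^2}{2(1+\theta u_i)}=1.$$

Hence $\sum_i S_i^2\le(1+\theta)(U+20L/\theta)$, except with $\mathrm P'$-probability $e^{-10L}$. With $\theta=v^{-1/2}$, the log-ratio above is then at least $-Uv^{-3/2}-L/20$.

Since $d\mathrm P'/d\mathrm P_0=\exp\sum_j(\xi_jB_j-\xi_j^2T_j/2)$, averaging over the signs and $J$ yields

$$\mathbb E_{\xi\mid s}\mathrm P_{b,\xi}(E_b)\ge e^{-L/20}\big(\mathbb E_0[1_{E_b}\mathcal L]-e^{-10L}\big),\tag{6}$$

where

$$\mathcal L=\mathbb E_J\prod_{j\in J}\Lambda_je^{-n_j/(sv^{3/2})},\qquad \Lambda_j=\cosh(B_j/\sqrt s)\,e^{-T_j/(2s)}.$$

It suffices to show that $\mathcal L\ge e^{-L/20}$ with probability at least $0.9$ under $\mathrm P_0$, with $b$ and $s$ random. The average of (6) is then at least $0.65e^{-L/10}-e^{-10L}>e^{-L}$.

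With probability at least $0.99$, we have $\sum_ie^{vz_i^2/4}\le200M$. Condition on such a $\mathbf y$, so that Lemma 2 applies. Since $b$ is independent of the run,

$$\mathbb E\,\frac1d\sum_j\frac{n_j}{v^{3/2}}\le\frac{2Q}{Nv^{3/2}}\lesssim\frac{c_*L\ln\ln16d}{\sqrt v}\lesssim c_*L.\tag{7}$$

*Step 2: the case $L\le d/2$.* Omitting the top scale changes $\sum_s a_s$ by at most a constant factor. Thus (5) gives

$$w:=\mathbb E\,\frac sd\sum_j\min(1,T_j/s)^2\lesssim c_*L.$$

Call $j$ *bad* if $T_j>s$, and let $\beta$ count the bad columns. Then $\mathbb E[\beta s/d]\le w$.

Let $\tilde B_j,\tilde T_j$ be stopped just before $T_j$ would exceed $s$, and put $X_j=(\tilde B_j^2-\tilde T_j)/s$. For fixed $b$ and $s$, the $X_j$ are orthogonal martingales. By Fact 1,

$$\mathbb EX_j^2+\mathbb E\tilde B_j^4/s^2\lesssim\mathbb E\min(1,T_j/s)^2.$$

Using $\ln\cosh t\ge t^2/2-t^4/12$, and $|X_j|\le1+X_j^2$ for the bad columns, we obtain

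$$-\frac sd\sum_{j\text{ not bad}}\ln\Lambda_j\le H:=\frac sd\Big(\Big|\sum_jX_j\Big|+\beta+\sum_j\big(X_j^2+\tilde B_j^4/s^2\big)\Big).$$

Moreover $\mathbb EH\lesssim\sqrt w+w$. For small $c_*$, Markov's inequality shows that $H$, $\beta s/d$ and the random variable in (7) are all at most $L/160$ with probability at least $0.95$.

On this event $\beta\le d/4$, because $s\ge L$. Since $s\le d/2$, the set $J$ avoids the bad columns with probability at least $(1-2\beta/d)^s\ge e^{-4\beta s/d}$. Conditional on avoidance, each other column lies in $J$ with the same probability $s/(d-\beta)\le2s/d$. Jensen's inequality gives $\mathcal L\ge e^{-(4+2+2)L/160}=e^{-L/20}$.

*Step 3: the case $L>d/2$.* Now $\mathcal S_L=\{L\}$, $s=1$ and $\Lambda_j\ge e^{-T_j/2}$. Put $\bar n=2c_*vLa_L(v)$. Lemma 2 and concavity give

$$\mathbb E\,\frac1d\sum_jT_j\lesssim\frac{\bar n}v\ln\frac{eM}{\bar n}\lesssim c_*\ln(1/c_*)L.$$

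Together with (7), Markov's and Jensen's inequalities finish the proof. ∎

*Proof of Theorem 1.* Give the signal a uniform support and independent blocks drawn from $\pi$. A decoder for the problem of Lemma 3 can simulate additional active blocks by generating their columns and adding their contribution to $\mathbf y$.

For $Q_L$, simulate $k-1$ blocks. Take $v=\sigma^2+1$ and $E_b=\{b\notin\hat S\}$. The hypothesis on $E_b$ holds because $|\hat S|\le k\le RN^{-\alpha}$. Lemma 3 shows that the miss probability exceeds $e^{-L}$.

For $Q_{\rm ex}$, simulate $k$ blocks. Take $v=\sigma^2$ and $L=\lfloor\ln k\rfloor$, and let $E_b$ be the event that $\hat S$ equals the simulated support. A successful decoder has $\mathrm P_0(E_b)\ge3/4$. Under the alternative there are $k+1$ exchangeable active blocks, and $b$ is uniform among them given the data. So $E_b$ has probability at most $1/(k+1)<e^{-L}$, contradicting Lemma 3. ∎

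## Appendix B: Proof of Theorem 2

A decoder can add noise itself, so take $\sigma=0$. We use a fixed prior and may therefore assume that the decoder is deterministic.

Choose small constants $\varepsilon\le1/10$, $\kappa$, $\delta$ and $c_*$, in this order. Other constants do not depend on $\delta$ or $c_*$. Put

$$\lambda=\ln(M/k),\qquad k_0=\lceil\varepsilon k\rceil,\qquad q=\kappa k\ln(2d)/\lambda\le\kappa k,$$

and suppose $Q\le c_*Nk\ln(2d)/\lambda$. Note that

$$32q\ln\frac{eM}{32q}\le C\kappa\ln(1/\kappa)\,k\ln2d.\tag{8}$$

The plan is to mark each block once it has been examined closely. We then compare the run with one in which the decoder has no information about unmarked blocks.

**1) The prior and the marking rule.** Independently for each of the $R$ blocks, choose a uniform power of two $s_b\in[\sqrt d,d]$ and a uniform *pattern* $J_b$ of $s_b$ columns. Write $\mu_j=s_b^{-1/2}$ for $j\in J_b$.

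Choose $\Omega$ uniformly. The *active columns* are those in $J_b$ with $b\in\Omega$. On them put $x_j=\mu_jg_j$, where the $g_j$ are independent with the uniform density $p$ on $\{1<|g|<2\}$. Round $V=\|\mathbf x\|_2^2$ up to a multiple $\hat V$ of $k/M$. There are at most $4M$ possible values of $\hat V$, all in $[k,4k]$.

Marks are not shown to the decoder. A read is *early* if its block is unmarked, and *late* otherwise. In row $i$ define the running quantities

$$r_i^0=y_i-\sum_{\rm late}x_jD_{ij},\qquad v_i^0=\hat V-\sum_{\rm late}x_j^2,\qquad z_i=r_i^0/v_i^0.$$

For column $j$, let $n_j,T_j,B_j$ be the sums of $1,\ z_i^2,\ z_iD_{ij}$ over its early reads, with $z_i$ taken at the time of the read. Let $B_j^*$ be the running maximum of $|B_j|$. Consider the condition

$$\sum_{j\in J_b}\mu_j^2n_j\le q\quad\text{and}\quad\sum_{j\in J_b}\mu_j^4\big(T_j^2+B_j^{*4}\big)\le1.\tag{9}$$

A request in an unmarked block $b$ is handled as follows.

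- Test (9) with $n_j$ and $T_j$ tentatively updated. If it fails, discard the update and mark $b$, so that the read is late.
- Otherwise make the early read and update $B_j$. Mark $b$ if (9) now fails.

When the decoder finishes, mark the blocks of $\hat S$ one at a time. Stop this whole *main phase* as soon as $k_0$ active blocks, or $\lfloor\delta R\rfloor$ blocks in total, are marked. Let $E$ be the event that $k_0$ active blocks are marked. Throughout, $k/2\le v_i^0\le4k$.

Call a row *heavy* if the sum of $\mu_j^2$ over its early reads in active columns exceeds $k/32$. By (9), there are $h\le32q$ heavy rows.

A *completion phase* then reads all remaining entries of the heavy rows in active columns, without further marking. It makes the late reads first. It then makes the early reads, updating $T_j$ and $B_j$.

Put $u_i=\hat V-V+\sum_{\rm early}x_j^2$ and $f_i=\sum_{\rm early}x_jD_{ij}$. In the notation of Lemma 1, $v_i=v_i^0-u_i$ and $r_i=r_i^0-f_i$. At the end,

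$$\sum_iu_i\le k+4kq+4kh\lesssim k^2.\tag{10}$$

Heavy rows have $v_i=0$, and all other rows have $v_i\ge k/4$.

**2) Two martingale estimates.** Condition on $\mathbf x$ and the patterns, fix a row, and drop its index. Let $Z=r/v$ while $v>0$. At the read of an active column, write $v'=v-x_j^2$. Lemma 1 gives

$$D_j=x_jZ+\omega,\qquad \omega\sim\mathcal N(0,v'/v),\qquad Z'=Z-x_j\omega/v'\quad(v'>0).$$

Let $Z^*(w)$ be the maximum of $|Z|$ over times with $v\ge w$. Including its initial value, $Z$ accumulates variance at most $1/w$ over those times. So $\|Z^*(w)\|_{L^p}\lesssim\sqrt{p/w}$ by Fact 1. Also,

$$\max|r^0|\le|y|+\max\Big|\sum_{\rm late}x_j\omega\Big|+\int_0^VZ^*(w)\,dw.$$

Thus $\|\max|z|\|_{L^p}\lesssim\sqrt{p/k}$ for all $p\ge2$. For a suitable constant $c$, with probability at least $0.99$,

$$\sum_i\exp(ck\max z_i^2)\le200M,\tag{11}$$

where each maximum is over time.

Next, let $S$ be the running sum of $x_j(D_j-x_jz)$ over the early reads of the row. A late read changes $z$ by $\Delta z=-x_j(D_j-x_jz)/(v^0-x_j^2)$. Define $\Gamma=\sum_{\rm rows}\sum_{\rm late}S\,\Delta z$. We claim that

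$$\mathbb E|\Gamma|\lesssim k.\tag{12}$$

Put $Y=v^0(z-Z)=f-uZ$. If $v'>0$, its increment is $x_j\omega v^0/v'$ at an early read and $x_j\omega u/v'$ at a late read. Its initial second moment is $(\hat V-V)^2/V$.

Telescope the expectation of $v^{3/2}Y^2$, taken to be zero when $v=0$, and use $v^{3/2}-v'^{3/2}\ge x_j^2\sqrt v$. With $u$ now denoting its final value, this gives

$$\mathbb E\sum x_j^2\sqrt v\,Y^2\le\sqrt V(\hat V-V)^2+\mathbb E\Big[16k^2\sum_{\rm early}\frac{x_j^2}{\sqrt v}+u^2\sum_{\rm late}\frac{x_j^2}{\sqrt v}\Big].$$

Over all reads, $\sum x_j^2/\sqrt v\le4\sqrt k$. The early part is at most $16u/\sqrt k$, because either $u>k/4$ or $v\ge k/4$ throughout. The right side is therefore $O(k^{3/2}\mathbb Eu)$. By Cauchy–Schwarz, $\Theta=\sum x_j^2|Z-z|$ satisfies $\mathbb E\Theta^2\lesssim\mathbb Eu$.

Now use the decomposition $x_j(D_j-x_jz)=x_j\omega+x_j^2(Z-z)$. With Doob's inequality it gives $\mathbb E\max S^2\lesssim\mathbb Eu$. It also splits $\Gamma$ into two parts:

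- a martingale of variance $O(k^{-1}\sum_i\mathbb E\max S_i^2)$;
- a remainder of absolute value at most $(2/k)\sum_i\Theta_i\max|S_i|$.

Hence (10) implies (12).

**3) Few blocks are marked.** Run the main phase without the limit $\lfloor\delta R\rfloor$, but stop it if (11) fails. For inactive blocks, keep updating $n_j,T_j,B_j$ after marking. These quantities are independent of the inactive patterns.

Fact 1, with stopping before $T_j$ exceeds $s$, gives $\mathbb E\min(1,B_j^{*4}/s^2)\lesssim\mathbb E\min(1,T_j/s)^2$. There are at least $c\ln2d$ available scales, and each has $a_s(k)\ge1/(2\lambda)$. By (5), the expected number of inactive blocks that violate (9) is at most

$$\frac Q{dq}+\frac C{d\ln2d}\,\mathbb E\sum_j\sum_ss\min(1,T_j/s)^2\lesssim\frac Q{dq}+\frac{\lambda Q}{kd\ln2d}\lesssim\frac{c_*R}\kappa.$$

Active blocks and output blocks add at most $2k\le\delta R/4$ marks. For small $c_*$, Markov's inequality gives

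$$\mathrm P(|\hat S\cap\Omega|\ge k_0)\le\mathrm P(E)+0.02.\tag{13}$$

**4) A good event.** Let $\mathbf H=(\mu_jD_{ij})$, with $i$ heavy and $j$ an active column of an unmarked block.

Fix a set of at most $32q$ rows and a set of at most $k_0$ deleted active blocks. By Fact 2, the corresponding matrix has least singular value at least $\sqrt k/4$, except with probability $e^{-k\sqrt d/32}$. By (8), the logarithm of the number of choices is at most $C\kappa\ln(1/\kappa)k\ln2d+2\varepsilon k\ln(e/\varepsilon)$. A union bound therefore applies for small $\varepsilon$ and $\kappa$.

Combining this with (11), Lemma 2, (8) and (12), the following event $\mathcal G$ has probability at least $0.97$:

$$\det(\mathbf H\mathbf H^T)\ge(k/16)^h,\qquad\tau:=\sum_{i\text{ heavy}}z_i^2\le\ln2d,\qquad\Gamma\le Ck.$$

Here $\tau$ uses the final values of $z_i$.

**5) A reference law.** Fix the patterns and a value of $\hat V$. The *record* consists of $\Omega$, $\mathbf y$, all entries read, and the coefficients of the marked blocks. It determines the whole run. For an active column put

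$$e_j(g)=\exp(\mu_jgB_j-\mu_j^2g^2T_j/2),\qquad\Lambda_j=\int pe_j,\qquad p_j=pe_j/\Lambda_j.$$

Let $\mathcal L=\prod_{j\text{ active}}\Lambda_j$. Generate a record with law $\mathrm P_0$ by running the same procedure with the following distributions.

- $\Omega$ is uniform and, independently, $\mathbf y\sim\mathcal N(0,\hat V\mathbf I)$.
- Early entries are $\mathcal N(0,1)$.
- When an active block is marked, its $g_j$ are drawn independently from the densities $p_j$.
- Late entries are $\mathcal N(x_jz_i,1-x_j^2/v_i^0)$.

In the main phase, the run depends on $\Omega$ only through which marked blocks are active. The marks are thus draws without replacement, and

$$\mathrm P_0(E)\le\binom k{k_0}\delta^{k_0}\le2^k\delta^{\varepsilon k}.\tag{14}$$

The mean of $p_j$ has absolute value at most $4\mu_j|B_j|$. Indeed, it vanishes at $B_j=0$, and its derivative in $\mu_jB_j$ is a variance, which is at most 4. By Hoeffding's lemma, an early read multiplies $\mathcal L$ by a factor with conditional second moment

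$$\mathbb E_{g,g'\sim p_j}e^{\mu_j^2z_i^2gg'}\le\exp\big(16\mu_j^4z_i^2B_j^2+8\mu_j^4z_i^4\big).$$

By the first test of (9), these exponents sum to at most 16 per block in the main phase.

In the completion phase, $\tau$ is known before the early reads. Those of column $j$ act as one read with $z_i^2$ replaced by some $\tau_j\le\tau$. If $\tau\le\ln2d$, they add at most $16(1+\tau^2/s_b)\le C$ per block. Consequently,

$$\mathbb E_0[\mathcal L^2;\ \tau\le\ln2d]\le e^{Ck}.\tag{15}$$

Suppose $\tau\le\ln2d$. An unmarked active column ends with $\mu_j^2T_j\le C$, so $p_j\le C'e^{2\mu_j|B_j|}p$ for a constant $C'\ge1$. Define $\rho_j=C'e^{2\mu_j|B_j|}$ if $\mu_j|B_j|>2$, and $\rho_j=1$ otherwise. In both cases $p_j$ is at most $\rho_j$ times a probability density bounded by a constant.

Before completion, $\mu_j|B_j|\le1$. The completion increments of $\mu_jB_j$ are conditionally independent centered Gaussians of variance at most $\mu_j^2\tau\le C\mu_j$. Hence the conditional mean of $\rho_j^4$ is at most $1+C\mu_j^2$. For $\rho=\prod\rho_j$, this gives

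$$\mathbb E_0[\rho^4;\ \tau\le\ln2d]\le e^{Ck}.\tag{16}$$

**6) Comparing the laws.** Omit the common factor $\binom Rk^{-1}\prod_{\rm read}\phi_1(D_{ij})$. The record then has $\mathrm P_0$-density

$$\prod_i\phi_{v_i^0}(r_i^0)\prod_{j\text{ marked, active}}p_j(g_j).$$

Its true density is the integral of $\prod_i\phi_{v_i}(r_i)\prod_{j\text{ active}}p(g_j)$ over the unmarked coefficients. We restrict this integral to $\mathcal G$ and to the chosen value of $\hat V$.

By (4), a row that is not heavy satisfies

$$\phi_{v_i}(r_i)/\phi_{v_i^0}(r_i^0)\le e^{2u_i/k}e^{f_iz_i-u_iz_i^2/2}.$$

For a heavy row the ratio equals $\sqrt{2\pi v_i^0}\,\phi_0(r_i)\,e^{f_iz_i-u_iz_i^2/2}$.

Consider an early read made when $z_i$ had the value $\tilde z$, and let $z$ be the final value. Then

$$x_jD_{ij}z-\tfrac12x_j^2z^2\le x_jD_{ij}\tilde z-\tfrac12x_j^2\tilde z^2+x_j(D_{ij}-x_j\tilde z)(z-\tilde z).$$

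The last terms sum to $\Gamma$. Therefore $\prod_ie^{f_iz_i-u_iz_i^2/2}\le e^\Gamma\prod_je_j(g_j)$. By (10), the ratio of the two record densities is at most

$$e^{Ck}(8\pi k)^{h/2}\,\mathcal L\int\prod_{i\text{ heavy}}\phi_0(r_i)\prod_{j\text{ unmarked, active}}p_j(g_j)\,dg_j.$$

For a fixed record, the equations $r_i=0$ prescribe the value of $\mathbf H\mathbf g$. The integral is $\det(\mathbf H\mathbf H^T)^{-1/2}$ times the integral of $\prod p_j$ over that affine subspace. By Fact 3 it is at most $\rho\,(C/\sqrt k)^h$. The bound holds on every such subspace, since the densities are lower semicontinuous and, by Fatou's lemma, so are their integrals over parallel subspaces.

Since $h\le k$, the density ratio is at most $e^{Ck}\mathcal L\rho$. Sum over $\hat V$ and apply Hölder's inequality with (14)–(16):

$$\mathrm P(E\cap\mathcal G)\le4Me^{Ck}(2^k\delta^{\varepsilon k})^{1/4}\le0.01.$$

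The last step holds for small $\delta$, because $M\le N\le e^k$.

With (13), we obtain $\mathrm P(|\hat S\cap\Omega|\ge k_0)\le0.06$. This rules out both $P_d\ge1-e^{-1}$ and exact recovery with probability $3/4$. ∎

## Appendix C: Proof of Theorem 3

**1) Statistics in one round.** Condition on the earlier rounds and the reserved rows. Let $\mathbf x$ denote the residual signal, and put $V=\|\mathbf x\|_2^2+\sigma^2$. Suppose $V\le8v$, as verified in part 3. If $V=0$, nothing remains to be found and nothing is accepted, so assume $V>0$.

Every round has $v\ge\frac12\ln N$. By (2), $Avt\le m$ for each of the $O(\ln^2N)$ values of $t$ in use. For $n=n(t)$ we have $n\ln(em/n)\ge Avt$. Except with probability $e^{-cAvt}$,

$$\sum_{i\le n}y_i^2\ge cVAvt.\tag{17}$$

To see this, suppose first that $m/n$ exceeds a large constant. The number of rows with $y_i^2\ge V\ln(m/n)$ is binomial with mean at least $2n\ln(em/n)$, and Chernoff's bound applies. Otherwise, use $\sum_{i\le n}y_i^2\ge(n/m)\|\mathbf y\|_2^2$ and the chi-square lower tail.

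Given $\mathbf y$, row $i$ is Gaussian with mean $y_i\mathbf x/V$ and covariance $\mathbf I-\mathbf x\mathbf x^T/V$. Adding $\zeta_i\mathbf x/\sqrt V$, with auxiliary independent standard Gaussians $\zeta_i$, makes the covariance $\mathbf I$. Therefore

$$G_j(t)=\gamma(t)x_j+\eta_j(t),\qquad\gamma(t)=\frac{(\sum_{i\le n(t)}y_i^2)^{1/2}}V-\frac{\zeta(t)}{\sqrt V}.$$

Here $\zeta(t)$ and $\eta_j(t)$ are standard Gaussian, and the processes $\eta_j$ are independent across $j$ given $\mathbf y$. For large $A$, (17) and a Gaussian tail bound give $\gamma(t)\ge20\sqrt t$ for all $t$ in use, except with probability $N^{-4}$.

**2) Errors in one round.** Let $L$ denote the level of the round, and consider a block of norm at least 1. Suppose $L<d$. The columns with $x_j^2\ge1/(2d)$ carry energy at least $1/2$. Assign each of them to the least scale $s$ with $sx_j^2\ge1/4$.

If selected at that scale, the column passes unless $|\eta_j(ls)|>10|x_j|\sqrt{ls}$ for some $l$. This event has probability at most $e^{-40sx_j^2}$. If $p_s<1$, minimality of $s$ gives $p_s\ge2ALx_j^2$. In either case, the column is unselected or suffers this event with probability at most $e^{-40Lx_j^2}$. By independence, this happens to all the assigned columns with probability at most $e^{-20L}$.

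For any $L$, the $l$-th test in step 4 can err only if the block's vector of $\eta_j$ has norm at least $10\sqrt{l(d+L)}$. This has probability at most $e^{-40l(d+L)}$.

Thus a zero block is accepted with probability at most $N^{-40}$. Outside the exceptional event of part 1, an active block is missed only on an event of probability at most $e^{-10L}$. These events are independent across blocks given $\mathbf y$.

**3) Induction over rounds.** On the reserved rows, let $\mathbf X$ consist of the columns of the active blocks and the standardized noise vector (an auxiliary Gaussian vector if $\sigma=0$). Standard Gaussian singular value bounds give $\|\mathbf X^T\mathbf X/m_0-\mathbf I\|_2\le1/2$, except with probability $N^{-4}$.

Suppose that round $r<r_0$ starts with $S\subseteq\Omega$, at most $k_r=2^{-r}k$ missing blocks, and $V_r\le8K_r$. This holds at $r=0$. Since $k_r\ge\ln N$, the probability that more than $k_r/2$ of the miss events occur is at most $2^{k_r}e^{-5k_r}\le N^{-4}$.

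After the update, the squared error on $S$ is at most $V_r/4$. Hence

$$V_{r+1}\le V_r/4+4k_{r+1}+\sigma^2\le8K_{r+1}.$$

There are $O(\ln\ln N)$ rounds, so all exceptional events have total probability at most $N^{-3}$. Outside them, the last round misses each remaining block with probability at most $e^{-10L}$.

**4) Cost.** Let $a_s^{(m)}$ and $F_m$ be defined with $m$ in place of $M$. Then $n(ls)\lesssim l^2vs\,a_s^{(m)}(v)$.

A selected column of a zero block reaches test $l$ with probability $O(e^{-12(l-1)})$. Columns can be selected by drawing geometric gaps. Steps 2 and 3 of Algorithm 1 therefore have expected cost

$$O\Big(\sum_sp_s\,d\,vs\,a_s^{(m)}(v)\Big)=O(dF_m(v,L)).$$

If $L\ge d$, the same bound holds for step 4 by its geometric tail. If $L<d$, a zero block reaches test $l$ of step 4 with probability at most $\min\{(2d)^{-9},e^{-40(l-1)}\}$, and the bound holds again.

Given $\mathbf y$, the costs of the zero blocks are independent. Every block costs at most $O(Kd^2\ln^2N)=O(N^{1-\alpha}\ln^2N)$. By Chernoff's bound, the tests of a round cost

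$$O\big(NF_m(v,L)+kN^{1-\alpha/2}\big),$$

except with probability $N^{-4}$. This includes the active blocks. Sorting, residuals and updates add $O(M'kd)=O(kN^{1-\alpha/2})$. These extra terms are negligible over all rounds, because $W_L\gtrsim Nk/\ln N$.

Replacing $M$ by $M'$ changes the weights by at most a constant factor. Round $r<r_0$ thus contributes $O(2^{-r}NF(k,1))$. The last round has $v\le2\max(\sigma^2,k/\ln N)$ and contributes $O(W_L)$ by (3).

The algorithm therefore aborts with probability at most $N^{-3}$. It follows that $P_d\ge1-e^{-10L}-N^{-2}\ge1-e^{-L}$. A union bound over the active blocks gives the exact recovery statement. ∎

## References

[1] L. Lu, W. Xu, Y. Wang, and Z. Tian, "Compressive spectrum sensing using sampling-controlled block orthogonal matching pursuit," arXiv:2211.07095, 2022.

[2] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, 2010.

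[3] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2007.

[4] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," arXiv:1105.5853, 2011.

[5] J. Wen, R. Zhang, and W. Yu, "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," arXiv:2008.05071, 2020.

[6] X. Li, D. Yin, S. Pawar, R. Pedarsani, and K. Ramchandran, "Sub-linear time support recovery for compressed sensing using sparse-graph codes," arXiv:1412.7646, 2014.

[7] E. M. Saad, G. Blanchard, and S. Arlot, "Online orthogonal matching pursuit," arXiv:2011.11117, 2020.

[8] J. Haupt, R. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inf. Theory*, 2011.

[9] M. L. Malloy and R. Nowak, "Sequential testing for sparse recovery," arXiv:1212.1801, 2012.

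[10] O. Goldreich, *Introduction to Property Testing*. Cambridge Univ. Press, 2017.

[11] L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang, "Nearly optimal sampling algorithms for combinatorial pure exploration," in *Proc. COLT*, 2017.

[12] E. S. Lander and D. Botstein, "Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps," *Genetics*, 1989.

[13] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[14] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.

[15] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, 1970.
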